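# Partitioning by Submodular Multi-Set Mutual Information: A Polarization Inequality and an Exact Approximation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Iyer, Khargonkar, Bilmes and Asnani proposed splitting a data set into $k$ parts so as to maximize their submodular multi-set mutual information. We ask how well this can be done in polynomial time. For general monotone submodular functions and $k\ge3$, no inverse-polynomial factor is possible. If the $k$-way conditional mutual information is non-negative, we prove that a uniformly random partition achieves $k!/k^k$ of the optimum. This extends the factor $1/2$ for symmetric submodular maximization to every order, and for $k=3$ it applies to all second-order supermodular functions. We then determine the exact threshold for a class containing set cover, probabilistic set cover and facility location. For every $k\ge3$, a semidefinite algorithm achieves any factor below $(k-2)!/k^{k-2}$, and any larger factor is Unique-Games-hard. For three-way mutual information the threshold is exactly $1/3$. The same formula gives the threshold for the maximum $k$-cut of a hypergraph.

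## 1 Introduction

Submodular functions model coverage, diversity and information. One of their uses is to divide data into parts that each represent the whole, for example for distributed training (Wei et al., 2015).

Let $\Omega$ be a ground set of $n$ elements, and let $f:2^\Omega\to\mathbb R$ satisfy $f(\emptyset)=0$. The **$r$-th order partial derivative** of $f$ at distinct elements $j_1,\dots,j_r\notin S$ is
$$f^{(r)}(j_1,\dots,j_r;S)=\sum_{T\subseteq[r]}(-1)^{r-|T|}f(S\cup\{j_i:i\in T\}).$$
The function is **monotone** if $f^{(1)}\ge0$, **submodular** if $f^{(2)}\le0$, and **second-order supermodular** if $f^{(3)}\ge0$ (Korula et al., 2018). Algorithms access $f$ through value queries, and $k$ is fixed.

Iyer et al. (2020) replace entropy by a submodular function in the classical information measures, including the multivariate information of McGill (1954). The resulting quantity $I_f(A_1;\dots;A_k)$ measures what all $k$ sets share. They propose maximizing it over partitions and relate this to robust partitioning, but give neither an algorithm nor a hardness result.

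In this paper, we determine the approximability of that problem. Two constants govern the answer:
$$\beta_k=\frac{k!}{k^k},\qquad \alpha_k=\frac{k}{k-1}\,\beta_k=\frac{(k-2)!}{k^{k-2}}.$$
One sign condition on $f^{(k)}$ gives the factor $\beta_k$. Finitely many further sign conditions, satisfied by all the instantiations of Iyer et al., give the optimal factor $\alpha_k$.

Two special cases have been studied before. For $k=2$ the objective is a symmetric submodular function. Feige et al. (2011) showed that a random set achieves $\beta_2=1/2$, and that this is optimal with polynomially many queries.

For set cover the problem is hypergraph max-$k$-cut, where the random bound is due to Erdős and Kleitman (1968). Conlon et al. (2019) and Janzer and Portier (2025) bound the additive surplus over a random cut. Their bounds are sublinear in the number of edges, so they do not improve the approximation factor. We know of no earlier determination of the threshold for any $k\ge3$, even for $k$-uniform hypergraphs.

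The sign conditions we use go back to Choquet (1954); see also Gupta and Levin (2020) and Bérczi et al. (2024). Our algorithm builds on hyperplane rounding (Goemans and Williamson, 1995) and the simplex relaxation of Frieze and Jerrum (1997). Conlon et al. also reduce $k$-cuts to $2$-cuts by random choices. The hardness result is a short application of Raghavendra (2008), using pairwise independence as in Austrin and Mossel (2009). The main new ingredients are the inequality behind Theorem 2 and a rounding that meets the hardness bound exactly.

Section 2 defines the quantities, Section 3 studies their properties, and Section 4 gives examples. Section 5 presents the algorithm and the hardness results. The proofs for Sections 3, 4 and 5 are in Appendices A, B and C.

## 2 Multi-Set Information Quantities

**Multi-Set Mutual Information:** Following Iyer et al., for $r\ge1$ let
$$I_f(A_1;\dots;A_r\mid C)=-\sum_{T\subseteq[r]}(-1)^{|T|}f\Big(C\cup\bigcup_{i\in T}A_i\Big).$$
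We omit $C$ when it is empty.

**Sign Classes:** Let $\mathcal A_r$ be the class of functions for which
$$I_f(j_1;\dots;j_r\mid S)=(-1)^{r-1}f^{(r)}(j_1,\dots,j_r;S)\ge0$$
for all $S$ and all distinct $j_1,\dots,j_r\notin S$. Thus $\mathcal A_1$, $\mathcal A_2$ and $\mathcal A_3$ are the monotone, submodular and second-order supermodular functions. Each result below assumes only the sign conditions it names.

**Concept Weights:** For a non-empty set $e=\{a_1,\dots,a_s\}$, put $w_e=I_f(a_1;\dots;a_s\mid\Omega\setminus e)$. This weight can be computed with $2^s$ queries, and it may be negative. We call $f$ a *coverage function* if every $w_e$ is non-negative.

**Partitions:** For a partition $\mathbf A=(A_1,\dots,A_k)$ of $\Omega$, with empty parts allowed, write $I_f(\mathbf A)=I_f(A_1;\dots;A_k)$. We also view $\mathbf A$ as a $k$-coloring. It *cuts* a set $e$ if $e$ meets all $k$ parts. Let $\mathbf R$ color the elements independently and uniformly. It cuts an $s$-element set with probability
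$$p_s=\sum_{j=0}^k(-1)^{k-j}\binom kj\Big(\frac jk\Big)^s.\tag{1}$$
This is non-decreasing in $s$, with $p_k=\beta_k$ and $p_{k+1}=\frac{k+1}2\beta_k$.

## 3 Properties of the Multi-Set Mutual Information

**Non-Negativity:** We start with two standard facts.

**Lemma 1.** *(i) We have $f(A)=\sum_{e\cap A\ne\emptyset}w_e$. Moreover, $I_f(A_1;\dots;A_r\mid C)$ is the sum of $w_e$ over the sets $e$ that miss $C$ and meet every $A_i$.*

*(ii) We have $f\in\mathcal A_r$ if and only if $I_f(A_1;\dots;A_r\mid C)\ge0$ for all pairwise disjoint $A_1,\dots,A_r,C$.*

In particular, coverage functions belong to every $\mathcal A_r$.

**Random Partitions:** Our first main result compares an arbitrary partition with a random one.

**Theorem 2.** *Let $k\ge2$ and $f\in\mathcal A_k$. Every partition $\mathbf A$ satisfies*
$$0\le I_f(\mathbf A)\le\frac{k^k}{k!}\,\mathbb E\,I_f(\mathbf R).$$
*The constant is best possible.*

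For coverage functions this follows term by term from Lemma 1. That argument fails in general, because weights with $|e|>k$ can be negative. We instead prove a finite-difference analogue of the classical polarization inequality, which bounds a symmetric $k$-linear form by $k^k/k!$ times the norm of its restriction to the diagonal.

**Large Concepts:** For $\ell\ge k$, let $I^{>\ell}_f(\mathbf A)$ be the sum of $w_e$ over the sets $e$ with $|e|>\ell$ that $\mathbf A$ cuts. One more sign condition controls this whole sum.

**Lemma 3.** *If $\ell\ge k$ and $f\in\mathcal A_{\ell+1}$, then every partition $\mathbf A$ satisfies $I_f^{>\ell}(\mathbf A)\ge0$ and $\mathbb E\,I_f^{>\ell}(\mathbf R)\ge p_\ell\, I_f^{>\ell}(\mathbf A)$.*

## 4 Examples

In the table, the coefficients $c_i$ and $s_{ia}$ are non-negative, the $q_{ia}$ are probabilities, and $m$ is a non-negative modular function.

| Function | $f(A)$ | Belongs to $\mathcal A_r$ for |
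|---|---|---|
| Set cover | $\sum_i c_i\,\mathbf 1[A\cap e_i\neq\emptyset]$ | all $r$ |
| Probabilistic set cover | $\sum_i c_i\big(1-\prod_{a\in A}(1-q_{ia})\big)$ | all $r$ |
| Facility location | $\sum_i\max_{a\in A}s_{ia}$ | all $r$ |
| Concave over modular | $m(A)^\gamma$ with $0<\gamma<1$, or $\log(1+m(A))$ | all $r$ |
| Smoothed truncation | $1-(1-m(A))_+^d$ with $d\ge1$ an integer | $r\le d+1$ |

**Lemma 4.** *The memberships in the table hold, and the first four rows are coverage functions.*

The remaining instantiations of Iyer et al., modular functions and graph cuts, have $w_e=0$ for $|e|\ge3$. Their objective vanishes when $k\ge3$.

## 5 Optimization Problems and Applications

**Diverse Partitioning:** We call the following problem MSMIMax:
$$\mathrm{OPT}=\max\{I_f(\mathbf A):\mathbf A\text{ is a partition of }\Omega\text{ into }k\text{ parts}\}.$$
Sign conditions of order below $k$ do not help.

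**Lemma 5.** *Let $k\ge3$ and $n\ge2k$. For every randomized algorithm making $q$ queries, some $f\in\mathcal A_1\cap\dots\cap\mathcal A_{k-1}$ has $\mathrm{OPT}=1$ while the algorithm's expected value is at most $(q+2^k)/\binom n{\lfloor n/2\rfloor}$.*

The condition of order $k$ is enough, by Theorem 2.

**Corollary 6.** *For $f\in\mathcal A_k$, the partition $\mathbf R$ has expected value at least $\beta_k\,\mathrm{OPT}$.*

**The Exact Threshold:** Put $\ell=\max(11,k+1)$. The next two theorems form our second main result.

**Theorem 7.** *Let $k\ge3$ and $\varepsilon>0$. There is a randomized polynomial-time algorithm for MSMIMax with expected value at least $(\alpha_k-\varepsilon)\,\mathrm{OPT}$ for every $f\in\mathcal A_k\cap\dots\cap\mathcal A_{\ell+1}$. In particular, this holds for every coverage function given by a value oracle.*

**Theorem 8.** *Let $k\ge3$ and $\varepsilon>0$. Under the Unique Games Conjecture, it is NP-hard to approximate MSMIMax within $\alpha_k+\varepsilon$. This holds for explicit set cover functions in which each concept is covered by exactly $k$ elements.*

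The conjecture is due to Khot (2002). A recent preprint (OpenAI, 2026) announces a proof, which would remove this hypothesis.

The first thresholds are $\alpha_3=1/3$, $\alpha_4=1/8$ and $\alpha_5=6/125$. They apply to hypergraph max-$k$-cut, both for $k$-uniform hypergraphs and for edges of arbitrary mixed sizes. Theorem 8 also shows that Corollary 6 is optimal on all of $\mathcal A_k$ up to a factor $k/(k-1)$.

**The Algorithm:** Compute $w_e$ for all $e$ with $k\le|e|\le\ell$. Then solve the following semidefinite program. Its variables are a unit vector $v_a$ for each $a\in\Omega$ and, for each such $e$, a distribution $\mu_e$ on colorings $\chi:e\to[k]$. Writing $z_e=\Pr_{\mu_e}[\chi\text{ uses all }k\text{ colors}]$, the program is
$$\max\sum_{k\le|e|\le\ell}w_ez_e\quad\text{s.t.}\quad 1-\langle v_a,v_b\rangle=\frac k{k-1}\Pr_{\mu_e}[\chi(a)\ne\chi(b)]\quad(a,b\in e).\tag{2}$$

Using independent standard Gaussian vectors $g_1,g_2,\dots$, define a partition $\mathbf B$ and a number $\lambda\in(0,1)$ as follows.

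- **For $k\ge4$,** let $m=\lfloor k/2\rfloor$ and $\lambda=\pi/(2m)$. Give each element an independent uniform color. If $a$ has a color in $\{2i-1,2i\}$ with $i\le m$, recolor it $2i-1$ or $2i$ according to the sign of $\langle g_i,v_a\rangle$.
- **For $k=3$,** let $\Phi$ be the standard normal distribution function, and set
$$t=\Phi^{-1}(2/3)=0.43072\ldots,\qquad b=\tfrac{27}{16}e^{-t^2}=1.4017\ldots,\qquad \lambda=\frac{\pi}{2+2b}=0.6540\ldots$$
Give $a$ color $3$ if $\langle g_1,v_a\rangle>t$. Otherwise give it color $1$ or $2$ according to the sign of $\langle g_2,v_a\rangle$.

The algorithm outputs $\mathbf B$ with probability $\lambda$, and $\mathbf R$ otherwise.

**Lemma 9.** *Let $S$ have $k$ elements, and let $\rho=\rho_S$ be the largest value of $\langle v_a,v_{a'}\rangle$ over distinct $a,a'\in S$. Put $P=\Pr[\mathbf B\text{ cuts }S]/\beta_k$.*

*(a) For every $k\ge3$, we have $P\ge1-\rho/\lambda$.*

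*(b) For $k\in\{4,5\}$, we have $P\ge\frac8{\pi^2}(1-\rho)$. For $k=3$, we have $P\ge0.796(1-\rho)-0.023$.*

Part (a) explains the threshold. It shows that the output cuts $S$ with probability at least $\beta_k(1-\rho)$, while (2) forces $1-\rho\ge\frac k{k-1}z_S$. Part (b) handles a few larger concept sizes. The argument needs $\lambda\le1$, which fails for $k=2$.

## 6 Conclusion

Non-negativity of the $k$-way conditional mutual information makes diverse partitioning approximable within $k!/k^k$. For the class in Theorem 7, the threshold is exactly $(k-2)!/k^{k-2}$ under the Unique Games Conjecture. For the full class $\mathcal A_k$ we have located it only between these two numbers, and its exact value remains open.

## Appendix A. Proofs of the Results from Section 3

### A.1 Proof of Lemma 1 (Concept Weights)

By definition, $w$ is the Möbius transform of $S\mapsto f(\Omega)-f(\Omega\setminus S)$. Hence $\sum_{e\subseteq S}w_e=f(\Omega)-f(\Omega\setminus S)$, which gives the formula for $f$. For the single function $A\mapsto\mathbf 1[A\cap e\ne\emptyset]$, the multi-set mutual information factors as
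$$\mathbf 1[e\cap C=\emptyset]\prod_i\big(1-\mathbf 1[e\cap A_i=\emptyset]\big).$$
Part (i) follows by linearity.

For (ii), order each $A_i$, and group the sets $e$ in (i) by their first element $j_i$ in each $A_i$. Each group sums to $I_f(j_1;\dots;j_r\mid S)$, where $S$ consists of $C$ and the predecessors of each $j_i$ in $A_i$. These sums are non-negative if $f\in\mathcal A_r$. The converse is the case of singletons. ∎

### A.2 A Polarization Inequality for Finite Differences

For a polynomial $G$ on $[0,1]^d$, let $\Delta_iG=G|_{x_i=1}-G|_{x_i=0}$, and let $\Delta_S=\prod_{i\in S}\Delta_i$. We write $g[t_0,\dots,t_r]$ for the divided difference of a univariate function $g$.

**Lemma 10.** *Let $1\le r\le d$, and suppose that all partial derivatives of order $r$ of the polynomial $G$, including those with repeated variables, are non-negative on $[0,1]^d$. Let $g(t)=G(t,\dots,t)$ and $0=t_0<t_1<\dots<t_r=1$. Then for every $S\subseteq[d]$ with $|S|=r$,*
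$$0\le\Delta_SG\le g[t_0,\dots,t_r]\quad\text{on }[0,1]^d.$$

*Proof.* The lower bound holds because $\Delta_SG$ is an integral of a derivative of order $r$. We prove the upper bound by induction on $r$. For $r=1$, the function $G$ is non-decreasing in each variable, so $\Delta_iG\le g(1)-g(0)$.

For $r\ge2$, define
$$G_i(x)=\int_0^1(\partial_iG)\big((1-u)t_1\mathbf 1+ux\big)\,du,\qquad g_i(t)=G_i(t\mathbf 1).$$
Each $G_i$ is a polynomial whose derivatives of order $r-1$ are non-negative on the cube, and
$$G(x)=G(t_1\mathbf 1)+\sum_{i=1}^d(x_i-t_1)G_i(x).\tag{3}$$
Let $c_i=g_i[t_0,t_2,\dots,t_r]$. By (3), $\sum_ig_i(t)=(g(t)-g(t_1))/(t-t_1)$, and therefore
$$\sum_ic_i=g[t_0,\dots,t_r].$$
The nodes defining $c_i$ still include $0$ and $1$. By induction, $0\le\Delta_{S'}G_i\le c_i$ on the cube for every $S'$ of size $r-1$.

Now apply $\Delta_S$ to (3). If $i\in S$, the $i$-th term becomes
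$$(1-t_1)\,\Delta_{S\setminus i}G_i\big|_{x_i=1}+t_1\,\Delta_{S\setminus i}G_i\big|_{x_i=0}\le c_i.$$
If $i\notin S$, it becomes $(x_i-t_1)\Delta_SG_i$. Here $\Delta_SG_i$ is a difference of two numbers in $[0,c_i]$, and $|x_i-t_1|\le1$. So this term is also at most $c_i$. Summing over $i$ completes the induction. ∎

### A.3 Proof of Theorem 2 (Random Partitions)

Let $H(x)=\sum_ew_e\prod_{a\in e}x_a$. For $J=\{j_1,\dots,j_r\}$, Lemma 1 gives
$$\partial_{j_1}\cdots\partial_{j_r}H(\mathbf 1_S)=I_f\big(j_1;\dots;j_r\mid\Omega\setminus(S\cup J)\big).$$
This derivative is multilinear, and derivatives with a repeated variable vanish. Consequently,
$$f\in\mathcal A_r\ \Longrightarrow\ \text{all derivatives of }H\text{ of order }r\text{ are non-negative on }[0,1]^\Omega.\tag{4}$$

Given $\mathbf A$, put
$$G(x_1,\dots,x_k)=H\Big(\sum_ix_i\mathbf 1_{A_i}\Big)=\sum_ew_e\prod_ix_i^{|e\cap A_i|}.$$
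Then $\Delta_{[k]}G=I_f(\mathbf A)$. By (4) and the chain rule, all derivatives of $G$ of order $k$ are non-negative. The diagonal of $G$ is $g(t)=\sum_ew_et^{|e|}$, so (1) gives
$$\mathbb E\,I_f(\mathbf R)=\sum_{j=0}^k(-1)^{k-j}\binom kj g(j/k)=\frac{k!}{k^k}\,g\big[0,\tfrac1k,\dots,1\big].$$
Lemma 10 now proves the inequality. Equality holds when $n=k$, $f(A)=\min(|A|,1)$, and $\mathbf A$ consists of singletons. ∎

### A.4 Proof of Lemma 3 (Large Concepts)

Let $K(x)=\sum_{|e|>\ell}w_e\prod_{a\in e}x_a$. Its derivatives of order $\ell+1$ equal those of $H$, so they are non-negative by (4). Its derivatives of lower order vanish at the origin. By downward induction, all its derivatives of orders $0,\dots,\ell+1$ are non-negative on the cube.

Put $G(x)=K(\sum_ix_i\mathbf 1_{A_i})$. Every term of the identity $G(\mathbf 1)=\sum_{S\subseteq[k]}\Delta_SG(0)$ is non-negative, and the term $S=[k]$ equals $I_f^{>\ell}(\mathbf A)$. Hence
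$$0\le I_f^{>\ell}(\mathbf A)\le K(\mathbf 1).$$

It remains to show that $\mathbb E\,I_f^{>\ell}(\mathbf R)\ge p_\ell K(\mathbf 1)$. With $h(t)=K(t\mathbf 1)$, this reads
$$\sum_{j=0}^k(-1)^j\binom kj h(1-j/k)\ge p_\ell\,h(1).$$
Taylor's formula gives $h(t)=\frac1{\ell!}\int_0^1(t-u)_+^\ell\,h^{(\ell+1)}(u)\,du$, where $h^{(\ell+1)}\ge0$. So it suffices to treat $h(t)=(t-u)_+^\ell$ with $0\le u<1$. Dividing by $(1-u)^\ell$, we need
$$\sum_{j=0}^k(-1)^j\binom kj(1-j\sigma)_+^\ell\ge p_\ell,\qquad\text{where }\sigma=\frac1{k(1-u)}\ge\frac1k.$$
Let $Y$ be uniform on $\{y\in\mathbb R_{\ge0}^\ell:\sum_i y_i\le1\}$. Any $j$ given coordinates all exceed $\sigma$ with probability $(1-j\sigma)_+^\ell$. By inclusion-exclusion, the left side is $\Pr[Y_1,\dots,Y_k\le\sigma]$. This is non-decreasing in $\sigma$, and it equals $p_\ell$ at $\sigma=1/k$ by (1). ∎

## Appendix B. Proof of the Result in Section 4

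*Proof of Lemma 4.* Set cover functions are coverage functions, and this class is closed under non-negative mixtures. Probabilistic set cover is an average of set cover functions. Facility location is a mixture because
$$\max_{a\in A}s_{ia}=\int_0^\infty\mathbf 1[s_{ia}>u\text{ for some }a\in A]\,du.$$
The function $1-e^{-um(A)}$ is a probabilistic set cover function. Integrating it over $u>0$ against $u^{-1-\gamma}\,du$ gives a positive multiple of $m(A)^\gamma$. Integrating it against $e^{-u}u^{-1}\,du$ gives $\log(1+m(A))$.

For the last row, $I_f(j_1;\dots;j_r\mid S)$ is obtained by applying $r$ operators $\phi(x)\mapsto\phi(x)-\phi(x+c)$, with $c\ge0$, to $(1-x)_+^d$. One such operator produces $d\int_0^c(1-x-u)_+^{d-1}\,du$. After $d$ steps we have a non-negative mixture of non-increasing step functions. Thus each of the first $d+1$ steps gives a non-negative function. ∎

## Appendix C. Proofs Relating to the Optimization Problems in Section 5

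### C.1 Proof of Lemma 5 (Inapproximability)

Let $f_0$ have weights $w_e=1$ for $|e|<k$ and $w_e=0$ otherwise. Then $I_{f_0}(\mathbf A)=0$ for every partition, and $I_{f_0}(j_1;\dots;j_r\mid S)\ge1$ for $r<k$.

Choose a uniformly random set $D$ of size $\lfloor n/2\rfloor$, and let $f(A)=f_0(A)+\mathbf 1[A=D]$. Each derivative changes by at most $1$, so $f\in\mathcal A_1\cap\dots\cap\mathcal A_{k-1}$. We have $I_f(\mathbf A)=\pm1$ if all parts are non-empty and $D$ is a union of parts, and $I_f(\mathbf A)=0$ otherwise. Taking $A_1=D$ shows that $\mathrm{OPT}=1$.

Fix the algorithm's random choices and run it on $f_0$. It can obtain a positive value on $f$ only if $D$ is one of the $q$ sets queried in this run or one of the $2^k$ unions of output parts. Averaging over $D$ and the random choices proves the bound. ∎

### C.2 Proof of Lemma 9 for $k\ge4$

Write $\theta=\arccos\rho$ and $y=\frac2\pi\arcsin\rho=1-\frac{2\theta}\pi$. We will use the inequality
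$$y-\frac{y^2}2\le\frac2\pi\rho.\tag{5}$$
For $\rho\le0$ it follows from $\arcsin\rho\le\rho$. For $\rho\ge0$ it follows from $\sin\phi\ge\phi-\phi^3/6\ge\phi-\phi^2/\pi$ on $[0,\pi/2]$.

With probability $2^m\beta_k$, the initial coloring places exactly two elements of $S$ in each of the $m$ color pairs. The remaining element, if $k$ is odd, then has color $k$. Given such a coloring, the $m$ hyperplanes act independently, and each separates its two elements with probability at least $\theta/\pi$. Hence
$$P\ge(2\theta/\pi)^m=(1-y)^m.$$
Since $m\ge2$, Bernoulli's inequality and (5) give
$$(1-y)^m\ge1+\frac m2\big((1-y)^2-1\big)=1-m\Big(y-\frac{y^2}2\Big)\ge1-\frac\rho\lambda.$$
This proves (a). For $m=2$, part (b) follows from $\theta^2\ge2(1-\cos\theta)$. ∎

### C.3 Proof of Lemma 9 for $k=3$

Keep $\theta$ and $y$ as above. By (2), $\rho\ge-1/2$, so $0\le\theta\le2\pi/3$. Let $S=\{1,2,3\}$, let $X_a=\langle g_1,v_a\rangle$, and let $\Sigma=(\rho_{ij})$ be the correlation matrix of the $X_a$. Let $q(\Sigma)$ be the probability that exactly one $X_a$ exceeds $t$. Since $g_2$ is independent of $g_1$ and $\beta_3=2/9$,
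$$P\ge\frac92\cdot\frac\theta\pi\,q(\Sigma).\tag{6}$$

**Reduction to equal correlations.** Plackett's identity (1954) states that, for non-singular $\Sigma$ and an interval $L$,
$$\frac{\partial}{\partial\rho_{12}}\Pr[X_1>t,\,X_2>t,\,X_3\in L]=\frac{e^{-t^2/(1+\rho_{12})}}{2\pi\sqrt{1-\rho_{12}^2}}\Pr[X_3\in L\mid X_1=X_2=t].$$
Inclusion-exclusion gives $q=1-2\sum_{i<j}\Pr[X_i,X_j>t]+3\Pr[X_1,X_2,X_3>t]$. Therefore
$$\frac{\partial q}{\partial\rho_{12}}=-\frac{e^{-t^2/(1+\rho_{12})}}{2\pi\sqrt{1-\rho_{12}^2}}\Big(3\Pr[X_3\le t\mid X_1=X_2=t]-1\Big).\tag{7}$$

By (2), the numbers $1-\rho_{ij}$ satisfy the triangle inequalities. So the conditional mean of $X_3$, which is $t(\rho_{13}+\rho_{23})/(1+\rho_{12})$, is at most $t$. The probability in (7) is then at least $1/2$, and the derivative is negative. The same holds for the other two entries.

Move $\Sigma$ along a straight line to the matrix whose off-diagonal entries all equal $\rho$. No entry decreases, and positive definiteness and the triangle inequalities are preserved. Thus $q(\Sigma)\ge Q(\theta)$, where $Q(\theta)$ denotes the value of $q$ when all correlations equal $\cos\theta$. For singular $\Sigma$, apply this to $(1-\delta)\Sigma+\delta I$ and let $\delta\to0$.

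**The derivative of $Q$.** We have $Q(0)=0$ and $Q(\pi/2)=4/9$. Put $\tau=\tan(\theta/2)$, so that $\tau^2=(1-\rho)/(1+\rho)$. For equal correlations, the conditional mean in (7) is $t(1-\tau^2)$ and the conditional variance is $\tau^2(1+2\rho)$. Hence
$$Q'(\theta)=\frac{3e^{-t^2/2}}{2\pi}J(\theta),\qquad J(\theta)=e^{-t^2\tau^2/2}\left(3\Phi\Big(\frac{t\tau}{\sqrt{1+2\rho}}\Big)-1\right).$$

**Part (a).** The function $V(x)=e^{-x^2/2}(3\Phi(x)-1)$ is log-concave on $[0,\infty)$, and
$$V(3/4)=0.996\ldots>V(t)=e^{-t^2/2}=0.911\ldots$$
It follows that $V\le V(t)$ on $[0,t]$ and $V\ge V(t)$ on $[t,3/4]$.

If $\theta\le\pi/2$, then $\rho\ge0$ and $\tau\le1$, so $J\le V(t\tau)\le V(t)$. If $\theta\ge\pi/2$, then $\rho\le0$ and $t\le t\tau\le t\sqrt3<3/4$, so $J\ge V(t\tau)\ge V(t)$. Therefore $Q$ lies above its tangent at $\pi/2$:
$$Q(\theta)\ge\frac49+\frac{3e^{-t^2}}{2\pi}\Big(\theta-\frac\pi2\Big)=\frac49(1-by).$$
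Using (6), then $b\ge1$, and then (5), we get
$$P\ge(1-y)(1-by)\ge1-(1+b)\Big(y-\frac{y^2}2\Big)\ge1-\frac\rho\lambda.$$

**Part (b).** We claim that $2J(\theta)\ge1+\theta/4$. For $\theta\ge\pi/2$ this holds because $2J\ge1.82>1+\pi/6$.

Suppose $\theta\le\pi/2$. Concavity gives $3\Phi(tu)-1\ge(1+u)/2$ for $0\le u\le1$. Since $t^2/2<0.093$ and $1/\sqrt{1+2\rho}>0.577$,
$$2J\ge(1-0.093\tau^2)(1+0.577\tau).$$
Also $\theta/4=\frac12\arctan\tau\le\tau/2-\tau^3/12$ for $\tau\le1$. Hence
$$2J-1-\theta/4\ge\tau\,(0.077-0.093\tau+0.029\tau^2)\ge0,$$
because the quadratic has negative discriminant. This proves the claim.

Integrating $Q'$ from $0$ and using (6), we obtain
$$P\ge\frac{27e^{-t^2/2}}{8\pi^2}\,\theta^2\Big(1+\frac\theta8\Big)\ge0.311\,\theta^2\Big(1+\frac\theta8\Big)=:\psi(x),\qquad x=1-\cos\theta.$$
The derivative $d(\theta^2)/dx=2\theta/\sin\theta$ is increasing, so $\theta^2$ and $\theta^3$ are convex in $x$. Thus $\psi$ is convex. We have $\psi(0.3)=0.21631\ldots$ and $\psi'(0.3)=0.7960\ldots$, so the tangent at $0.3$ gives $\psi(x)\ge0.796x-0.023$. ∎

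### C.4 Proof of Theorem 7 (The Algorithm)

Put $U_s=(1-\lambda)p_s/\alpha_k$, which is non-decreasing in $s$. We first show that $U_\ell\ge1$ and that
$$\Pr[\text{the output cuts }e]\ge\alpha_kz_e\qquad(k\le|e|\le\ell).\tag{8}$$

Let $|e|=s$. The number of $k$-subsets of $e$ that a coloring cuts is the product of the sizes of its $k$ color classes in $e$. This is zero if $e$ is not cut. Otherwise it lies between $N_s=s-k+1$ and $M_s$, the largest product of $k$ positive integers with sum $s$. Applying the lower bound to $\mu_e$ and using (2) gives
$$\sum_{S\subseteq e,\ |S|=k}(1-\rho_S)\ge\frac k{k-1}N_sz_e.\tag{9}$$
The upper bound shows that, for any random partition,
$$\Pr[e\text{ is cut}]\ge\frac1{M_s}\sum_{S\subseteq e,\ |S|=k}\Pr[S\text{ is cut}].\tag{10}$$

By Lemma 9(a), the output cuts each $S$ with probability at least
$$(1-\lambda)\beta_k+\lambda\beta_k(1-\rho_S/\lambda)=\beta_k(1-\rho_S).$$
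For $s\in\{k,k+1\}$ we have $N_s=M_s$, so (9) and (10) give (8). Whenever $U_s\ge1$, the partition $\mathbf R$ alone gives (8). We now check the remaining sizes.

**Case $k\ge6$.** Here
$$U_{k+1}=(1-\lambda)\frac{k^2-1}{2k}\ge\Big(1-\frac\pi6\Big)\frac{35}{12}>1,$$
so no size remains.

**Case $k\in\{4,5\}$.** Here $\lambda=\pi/4$, and (1) gives $U_8>1.06$ for both values of $k$. By Lemma 9(b), (9) and (10), the probability in (8) is at least
$$\alpha_k\Big(U_s+\frac{2N_s}{\pi M_s}\,z_e\Big)\ge\alpha_kz_e\Big(U_s+\frac{2N_s}{\pi M_s}\Big).$$
For $(k,s)=(4,6),(4,7),(5,7)$, the ratio $N_s/M_s$ is $3/4$, $1/2$, $3/4$. The last bracket is then at least $0.65+0.47$, $0.88+0.31$, $0.96+0.47$, respectively. Each sum exceeds $1$.

**Case $k=3$.** Here $U_s=3(1-\lambda)\big(1-3(2/3)^s+3^{1-s}\big)$, and $U_{11}>1.001$. By Lemma 9(b), (9) and (10), the probability in (8) is at least $\alpha_3(U_s+L_s(z_e))$, where
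$$L_s(z)=\frac\lambda{M_s}\left(0.796\,(s-2)\,z-\frac23\cdot0.023\binom s3\right).$$
The affine function $L_s$ has slope less than $1$. So $U_s+L_s(z)\ge z$ holds on $[0,1]$ once it holds at $z=1$. The following values, rounded down, confirm this.

| $s$ | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|
| $M_s$ | 4 | 8 | 12 | 18 | 27 | 36 |
| $U_s$ | 0.640 | 0.768 | 0.857 | 0.916 | 0.957 | 0.983 |
| $L_s(1)$ | 0.365 | 0.235 | 0.187 | 0.142 | 0.103 | 0.082 |

This proves (8) and $U_\ell\ge1$ in all cases.

Now let $\mathbf A^*$ be an optimal partition. Mapping its parts to the vertices of a regular simplex, with inner products $-1/(k-1)$, gives a feasible solution of (2) with value $\mathrm{OPT}-I_f^{>\ell}(\mathbf A^*)$. The weights in (2) are non-negative because $f\in\mathcal A_k\cap\dots\cap\mathcal A_\ell$. For an optimal solution of (2), inequality (8) and Lemma 3 therefore give
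$$\mathbb E\,I_f(\text{output})\ge\alpha_k\big(\mathrm{OPT}-I_f^{>\ell}(\mathbf A^*)\big)+(1-\lambda)p_\ell\,I_f^{>\ell}(\mathbf A^*)\ge\alpha_k\,\mathrm{OPT}.$$

For fixed $k$, program (2) has polynomial size. Orthonormal vectors with uniform distributions $\mu_e$ form a strictly feasible solution, whose value is at least $\beta_k$ times the total weight in (2). So the program can be solved to relative error $\varepsilon$ in polynomial time, which costs at most $\varepsilon\,\mathrm{OPT}$. ∎

### C.5 Proof of Theorem 8 (Hardness)

Consider weighted constraint satisfaction with one fixed predicate on $[k]^k$, with weights summing to $1$. The *basic semidefinite relaxation* has a unit vector $u_0$, vectors $u_{a,i}$ with $\sum_iu_{a,i}=u_0$ for each variable $a$, and a distribution $\mu_e$ on assignments $\chi$ for each constraint $e$. It requires
$$\langle u_{a,i},u_{b,j}\rangle=\Pr_{\mu_e}[\chi(a)=i,\ \chi(b)=j]\qquad(a,b\in e),$$
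and it maximizes the weighted probability that the local assignments satisfy their constraints.

We use the following theorem of Raghavendra (2008). Suppose some instance has relaxation value at least $c$ and optimum at most $s$. Then, under the Unique Games Conjecture and for every $\eta>0$, it is NP-hard to distinguish instances of the same predicate with optimum at least $c-\eta$ from those with optimum at most $s+\eta$.

Take the predicate "all $k$ values are distinct", imposed with equal weight on every $k$-subset of $N$ variables. By the AM-GM inequality, the optimum is at most $(N/k)^k/\binom Nk$, which tends to $\beta_k$ as $N\to\infty$.

Let $\mu_e$ choose a uniformly random bijection with probability $1-1/k$, and a uniformly random constant assignment otherwise. Any two distinct variables then take each pair of values with probability $1/k^2$. So we may take $u_0=1$ and let $u_{a,i}$ be the indicator of $\chi(a)=i$, in the space $L^2$ of a uniformly random assignment to all $N$ variables. This is a feasible solution with value $1-1/k$.

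For $N$ large and $\eta$ small, we obtain hardness within any factor above
$$\frac{\beta_k}{1-1/k}=\alpha_k.$$

Finally, discard any constraints with repeated variables, since they are never satisfied. Turn each remaining constraint into a concept of the same weight, covered by its $k$ variables. By Lemma 1, the value of an assignment equals $I_f(\mathbf A)$ for the corresponding partition and this set cover function $f$. ∎
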